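# The Exact Transient of In-Context Prediction under Support Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the risk of a frozen-prior Bayes predictor approaches its approximation floor when the prior has finite support and omits the true task. Liu et al. (2026) proved an exponential upper bound under KL separation and exponential integrability, with sharp rates only in aligned Gaussian location models. We obtain the first-order term without either hypothesis. Competitor $j$ contributes its expected posterior mass times $\ell_j-\ell_0-s_j\|f_j-f_0\|^2$, where $\ell_j$ is its risk and $s_j\in[0,1]$ is its Chernoff parameter; lattice likelihood ratios add an explicit periodic correction. The coefficient comes from a generalized arcsine law for the posterior. Unless all leading coefficients vanish, the expansion gives the exact risk exponent for almost all prior weights, and this exponent strictly exceeds every rate in the earlier bound. We also prove a converse: for identifiable families with common support and almost all weights, the two earlier hypotheses are necessary for exponential convergence. Under Gaussian noise the expansion has no exceptional cases, and we compute the leading constant for linear regression with any number of tasks.

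## 1 Introduction

A common account of in-context learning (ICL) treats pre-training as the choice of a prior over tasks and the prompt as data for a Bayesian update (Xie et al., 2022). If that prior omits the true task, a longer prompt can only redistribute mass among incorrect explanations. The risk then settles at a floor, and the value of further examples depends on the transient around that floor.

Liu et al. (2026, Theorem 3) bound this transient by $Ce^{-k\rho_{\min}}$ after $k$ examples. They assume that the KL-closest task is unique and that log-likelihood ratios have a one-sided exponential moment. Their lower bounds concern aligned Gaussian location families, where the general upper exponent can be too small by a factor of two. Two questions remain:

> *What are the size and sign of the transient for a general finite family? Are the two hypotheses needed for exponential convergence?*

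> *To first order, the transient is a signed combination of the expected posterior masses of the competitors, with coefficients set by an arcsine law. Both hypotheses are needed, for almost every choice of prior weights.*

**Scope.** We study the exact Bayes rule with i.i.d. context and squared prediction risk. We make no claim about trained networks.

**Contributions.**

1. **Exact transient law (Theorem 2).** We improve the finite-sample exponent and prove a first-order expansion that needs no separation, no alignment, and no moment beyond finite KL divergence. The expansion shows that the new exponent is exact outside an explicit degenerate case.
2. **Necessity (Theorem 5).** If either earlier hypothesis fails, then for almost all weights the risk does not converge exponentially fast to any limit.
3. **Constants and signs (Proposition 6, Corollary 7).** We give leading constants for separated and tied supports. In nonlinear regression with Gaussian noise, the floor is approached from above under separation. Under a tie and a fourth-moment condition, it is approached from below at order $k^{-1/2}$.

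**Relation to classical large deviations.** Chernoff's method gives the exponent of the misplaced posterior mass, and we claim no novelty for that step. The risk is harder because it is a difference of two terms that can have the same order: misplaced mass changes the average loss, while mixing lowers it. Our main results compute this balance and control cancellation among competitors.

## 2 Related Work

**Exponential rates for prediction.** Liu et al. (2026) is the closest work. Tong et al. (2026) prove exponential task identification in ICL, allowing unsupported instructions for a supported task. For bounded regression, Høgsgaard et al. (2026a) prove minimax optimality of exponential weights at high temperature. Høgsgaard et al. (2026b, Proposition 2) prove an exponential upper bound on its excess risk for each fixed distribution. That bound is one-sided, so it is compatible with the slow approach from below that we find under ties.

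**Discrete parameters.** Error exponents and their prefactors go back to Chernoff (1952) and Bahadur and Ranga Rao (1960). Kleijn and van der Vaart (2006) use the same likelihood-ratio transform as we do under misspecification. Choirat and Seri (2012) give logarithmic and exact asymptotics for the probability that a discrete $m$-estimator selects a wrong value. For correctly specified models, Hart and Rinott (2022) study expected posteriors, Park and Lee (2026) study Bayesian regret exponents, and Alvarado et al. (2014) give exact mean-squared-error asymptotics in the scalar Gaussian channel. All these quantities are nonnegative, whereas the transient is signed.

**Ties.** Berk (1966) observed that a misspecified posterior need not converge. Yang and Zhu (2018) and Huggins and Miller (2023) describe its polarization among equally wrong models, which yields the limiting risk in Proposition 6(b).

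**Ratio limit theorems.** Lemma 10 is a weighted form of the ratio limit principle of Chung and Erdős (1951) and Stone (1967). Its proof adapts the classical device of counting increments.

## 3 Problem Setup

**Tasks and prior.** The context consists of $k$ i.i.d. observations from $P_*$, with regression function $f_*$. The supported tasks $P_0,\dots,P_{M-1}$, $M\ge2$, have densities $p_j$, regression functions $f_j$, and prior weights $w_j>0$. All regression functions lie in $L^2$ of the true covariate law and may be vector valued. Each $\mathrm{KL}(P_*\|P_j)$ is finite. Index $0$ denotes a KL minimizer, chosen arbitrarily under a tie.

Put $r_j=w_j/w_0$ and $X_j=\log(p_j/p_0)$. The KL gap is $\Gamma_j=-\mathbb EX_j\ge0$. Let $S_k$ be the sum of $k$ independent copies of $X=(X_0,\dots,X_{M-1})$, and let $T_{k,j}=\log r_j+S_{k,j}$. The posterior is
$$W_j=W_j(T_k),\qquad W_j(z)=e^{z_j}\Big/\sum_l e^{z_l}.$$

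**Prediction risk.** Write $\ell_j=\|f_j-f_*\|^2$ and $\Delta_{jl}=\|f_j-f_l\|^2$. The ambiguity decomposition (Krogh and Vedelsby, 1995) gives
$$R_k^\pi:=\mathbb E\Big\|\sum_jW_jf_j-f_*\Big\|^2=\sum_j\ell_j\,\mathbb EW_j-\sum_{j<l}\Delta_{jl}\,\mathbb E[W_jW_l].\tag{1}$$
As in Liu et al., $\varepsilon^2_{\rm approx}=\ell_0$ and the transient is $\mathrm{MG}_k=R_k^\pi-\ell_0$. We write $\mathrm{MG}_k^{(j)}$ for the transient when the prior is restricted to $\{0,j\}$.

**Key quantities.** For $j\ge1$ let $\phi_j(s)=\mathbb Ee^{sX_j}\in(0,\infty]$. This function is convex and lower semicontinuous. Let $s_j$ be its smallest minimizer on $[0,1]$, and define
$$c_j=-\log\phi_j(s_j),\qquad c=\min_{j\ge1}c_j,\qquad J=\{j\ge1:c_j=c\},$$
$$\kappa_j=\ell_j-\ell_0-s_j\Delta_{0j},\qquad m_{j,k}=\mathbb EW_j,\qquad m_k=\mathbb E[1-W_0].$$

Jensen's inequality gives $\phi_j(s)\ge e^{-s\Gamma_j}$. Also $\phi_j'(0+)=-\Gamma_j$ whenever $\phi_j$ is finite at some $s>0$. Hence $c>0$ exactly when both hypotheses of Liu et al. hold:

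- **Separation:** $\Gamma_j>0$ for all $j\ge1$.
- **Exponential integrability:** each $\phi_j$ is finite at some $s>0$.

We assume neither.

**Lattice correction.** Let $L(t)=e^t/(1+e^t)$. Call $j$ *periodic* if $0<s_j<1$ and $X_j$ takes values in a lattice $b+\eta\mathbb Z$, with $\eta>0$ maximal. In that case put
$$\mathbb L_{j,k}=\log r_j+kb+\eta\mathbb Z,\qquad \tau_{j,k}=\frac{\sum_{t\in\mathbb L_{j,k}}L'(t)e^{-s_jt}}{\sum_{t\in\mathbb L_{j,k}}L(t)e^{-s_jt}}.$$
For all other $j$ put $\tau_{j,k}=s_j$.

**Assumption 1** (Identifiability and common support). *The laws $P_j$ are distinct, and each is absolutely continuous with respect to $P_*$.*

"Almost all weights" refers to Lebesgue measure on the simplex. A sequence is *exponentially small* if it is $O(e^{-\delta k})$ for some $\delta>0$.

## 4 Main Results

We first give the transient law, then its converse, and then explicit constants.

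### 4.1 The Exact Transient

**Theorem 2** (Exact transient-to-floor law).

*(i) For every $k\ge1$,*
$$|\mathrm{MG}_k|\le\sum_{j\ge1}\big(2|\langle f_0-f_*,f_j-f_0\rangle|+\Delta_{0j}\big)\,r_j^{s_j}e^{-kc_j}.\tag{2}$$
*Moreover, $m_k=e^{-kc+o(k)}$.*

*(ii) Under Assumption 1,*
$$\mathrm{MG}_k=\sum_{j\in J}\big(\ell_j-\ell_0-\tau_{j,k}\Delta_{0j}\big)\,m_{j,k}+o(m_k).\tag{3}$$

*(iii) Suppose Assumption 1 holds and $c>0$. Then for some $\delta>0$,*
$$\mathrm{MG}_k=\sum_{j\ge1}\mathrm{MG}_k^{(j)}+O(e^{-k(c+\delta)}).\tag{4}$$
*If in addition $\kappa_j\ne0$ for at least one $j\in J$, then for almost all weights*
$$\limsup_{k\to\infty}k^{-1}\log|\mathrm{MG}_k|=-c.$$

For nonperiodic $j$, the coefficient in (3) is $\kappa_j$. If all $j\in J$ are nonperiodic and their coefficients have the same strict sign, then $\mathrm{MG}_k$ eventually has that sign and $|\mathrm{MG}_k|\asymp m_k$ for *every* weight vector. Equation (4) reduces a many-task problem to pairs without the rate separation required by Corollary 14 of Liu et al.

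*Proof sketch.* The pairwise posterior $V_j=L(T_{k,j})$ dominates $W_j$, and $L(t)\le e^{st}$ for $s\in[0,1]$. This gives (2). In (1), products of two competitors' weights are negligible. The remaining products $W_0W_j$ are evaluated by Proposition 4. Finally, varying one prior weight changes only one summand of (4), so cancellation is confined to a null set. Appendix C has the details. □

The exponent of Liu et al. is $\rho_{\min}=\min_j\min\{u_j,I_j(u_j)\}$, where $u_j\in(0,\Gamma_j)$ and $I_j(u)=\sup_{\lambda\ge0}\{-\lambda u-\log\phi_j(\lambda)\}$.

**Corollary 3** (Strict improvement). *If $c>0$, every choice of the $u_j$ gives $\rho_{\min}<c$. The choice $u_j=c_j/2$ gives $\rho_{\min}\ge c/2$.*

Thus their factor-two comparison, proved for aligned Gaussian pairs, holds against $c$ in every family.

The next result explains the coefficient $s_j$. It describes the pairwise posterior confidence in task $j$, given that a draw from that posterior has selected $j$.

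**Proposition 4** (Arcsine law). *Under Assumption 1, let $j\ge1$ and let $\psi$ be continuous on $[0,1]$. If $j$ is not periodic, then*
$$\frac{\mathbb E[V_j\psi(V_j)]}{\mathbb EV_j}\longrightarrow\mathbb E\psi(B),\qquad B\sim\mathrm{Beta}(1-s_j,s_j),$$
*where $B=1$ if $s_j=0$ and $B=0$ if $s_j=1$. If $j$ is periodic, the ratio equals*
$$\frac{\sum_{t\in\mathbb L_{j,k}}\psi(L(t))L(t)e^{-s_jt}}{\sum_{t\in\mathbb L_{j,k}}L(t)e^{-s_jt}}+o(1).$$

The tilted law need not have a variance or mean zero, and $\phi_j$ may be infinite immediately to the right of $s_j$.

### 4.2 When Self-Correction Is Exponential

**Theorem 5** (Necessity of both hypotheses). *Suppose Assumption 1 holds and $\Delta_{0j}>0$ for all $j\ge1$. The following are equivalent.*

1. *Separation and exponential integrability both hold.*
2. *For all weights, $\mathrm{MG}_k$ is exponentially small.*
3. *For a set of weights of positive measure, $R_k^\pi$ converges exponentially fast to some limit.*

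*Proof sketch.* The difficulty is that, when $c=0$, the slow terms in (3) may cancel for all weights at once. We perturb the log-weights in the direction $(\ell_j)_j$. The first sum in (1) then has derivative $\sum_{j<l}(\ell_j-\ell_l)^2\mathbb E[W_jW_l]\ge0$. On this scale the posterior lives on edges of the simplex, and the second sum in (1) changes by only a bounded amount. It therefore cannot offset the growth of the first. See Appendix D. □

### 4.3 Leading Constants and Gaussian Noise

**Proposition 6** (Leading constants). *Suppose Assumption 1 holds.*

*(a) Let $c>0$, and let $j\in J$ be nonperiodic with $\phi_j$ finite near $s_j$. Put $v_j=(\log\phi_j)''(s_j)$. Then*
$$m_{j,k}\sim r_j^{s_j}e^{-kc}\times\begin{cases}\dfrac{\pi}{\sin(\pi s_j)\sqrt{2\pi kv_j}},&s_j<1,\\[2mm] 1/2,&s_j=1,\ \phi_j'(1)=0,\\ 1,&s_j=1,\ \phi_j'(1)<0.\end{cases}$$

*(b) Let $\mathcal T=\{j:\Gamma_j=0\}$ have at least two elements. Suppose $X$ is square integrable and $X_j-X_l$ is nonlattice for distinct $j,l\in\mathcal T$. Let $G$ be centered Gaussian with the covariance of $(X_j)_{j\in\mathcal T}$. Then $R_k^\pi\to\sum_{j\in\mathcal T}\ell_j\Pr(G_j=\max G)$. If $\ell_j=\ell_0$ on $\mathcal T$, then*
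$$\sqrt k\,\mathrm{MG}_k\longrightarrow-K,\qquad K=\sum_{\substack{j<l\\ j,l\in\mathcal T}}\Delta_{jl}\,\frac{\Pr(G_j=\max G\mid G_j=G_l)}{\sqrt{2\pi\operatorname{Var}(X_j-X_l)}}.$$
*The constant $K$ is positive when the $f_j$ are distinct.*

**Corollary 7** (Gaussian noise, arbitrary functions). *Suppose the true and supported tasks share a covariate law and have independent additive $\mathcal N(0,\sigma^2I)$ noise. Suppose the $f_j$ are distinct in $L^2$. The following hold for all weights.*

*(a) Under separation, every $\kappa_j$ is positive. Hence $\mathrm{MG}_k>0$ for large $k$, and $\mathrm{MG}_k\sim\sum_{j\in J}\kappa_jm_{j,k}=e^{-kc+o(k)}$.*

*(b) If separation fails and all regression functions lie in $L^4$, then $\mathrm{MG}_k\sim-Kk^{-1/2}$ with $K>0$.*

*(c) Under separation, Proposition 6(a) applies to the following models in any dimension, with $s_j=\min\{1,\Gamma_j/b_j\}$.*

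| Model | $b_j$ | $\phi_j(s)$, where finite |
|---|---|---|
| Location (constant functions) | $\Delta_{0j}/\sigma^2$ | $\exp(-s\Gamma_j+s^2b_j/2)$ |
| Linear regression, scalar response, centered Gaussian design | $\{(\sigma^2+\ell_0)\Delta_{0j}-\langle f_0-f_*,f_j-f_0\rangle^2\}/\sigma^4$ | $(1+2s\Gamma_j-s^2b_j)^{-1/2}$ |

For example, take linear regression with $\Gamma_j<b_j$ for all $j$. Then $c=\frac12\min_j\log(1+\Gamma_j^2/b_j)$ and
$$R_k^\pi-\varepsilon_{\rm approx}^2\sim\sqrt{\frac{\pi}{2k}}\;e^{-kc}\sum_{j\in J}\frac{\kappa_j\,r_j^{s_j}\sqrt{b_j+\Gamma_j^2}}{b_j\sin(\pi s_j)}.$$

## 5 Examples and Failure Boundaries

**Approach from below under separation.** Let $P_*=\mathcal N(0,1)$ and $P_j=\mathcal N(\mu_j,4)$, with $(\mu_0,\mu_1)=(-1,2)$. Then $\log\phi_1(s)=-3s/8+9s^2/32$, so $s_1=2/3$, $c=1/8$ and $\kappa_1=-3$. The risk is eventually below the floor by order $k^{-1/2}e^{-k/8}$. Leung and Barron (2006) established the related benefit of flattened likelihoods for mixing.

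**Vanishing coefficient.** In the same family take $(\mu_0,\mu_1)=(0,1)$. Now $s_1=1$, $c=3/32$ and $\kappa_1=0$. Since $\mathrm{MG}_k=\mathbb EW_1^2\le r_1^2\phi_1(2)^k=r_1^2e^{-k/8}$, the condition on $\kappa_j$ in Theorem 2(iii) cannot be dropped.

**Polynomial tails.** Under Assumption 1, let $M=2$, $\Gamma_1>0$ and $\mathbb E|X_1|^{2+\delta}<\infty$ for some $\delta>0$. Suppose $\Pr(X_1>t)$ is regularly varying with index below $-2$. Then $\Pr(S_{k,1}+k\Gamma_1>t)\sim k\Pr(X_1>t)$ uniformly in $t\ge\gamma k$, for each $\gamma>0$ (Nagaev, 1979). Up to an error $O(e^{-\sqrt k})$, the mass $m_k$ lies between $\Pr(S_{k,1}>\sqrt k)$ and $\Pr(S_{k,1}>-\sqrt k)$. Equation (3) therefore gives
$$\mathrm{MG}_k=(\ell_1-\ell_0+o(1))\,k\Pr(X_1>k\Gamma_1).$$

## 6 Discussion

**What is settled.** Under Assumption 1, the first-order transient is determined by the expected posterior masses and the Chernoff parameters. The leading competitor minimizes $c_j$, which need not be the task with the smallest KL gap. Its effect on risk is its excess loss minus the mixing gain $s_j\Delta_{0j}$. Under ties or heavy tails that gain vanishes to first order, because a posterior that selects a competitor does so with nearly full confidence.

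## 7 Limitations

Only (2) is a finite-sample bound on the risk. The expansions hold for a fixed family and are not uniform as gaps shrink or $M$ grows. When $c>0$ and every leading $\kappa_j$ vanishes, we do not determine the exact exponent. When coefficients have mixed signs, our lower bounds hold along a subsequence and exclude a null set of weights. Infinite supports and dependent contexts are not covered.

## A Three Lemmas

We use Cramér's theorem in the following form, which needs no moment assumption (Dembo and Zeitouni, 1998, Theorem 6.1.3). Let $S_k$ be a sum of i.i.d. vectors in $\mathbb R^n$, and let $\Lambda^*$ be the Legendre transform of their log-moment generating function. For every open convex set $O$,
$$\lim_k k^{-1}\log\Pr(S_k/k\in O)=-\inf_O\Lambda^*.\tag{5}$$

**Lemma 8** (No convex relations). *Under Assumption 1, suppose $X_i-\sum_{j\ne i}\alpha_jX_j$ is almost surely a constant $b$, where $\alpha$ is a probability vector. Then $\alpha$ is not a point mass, and $b>0$. Consequently, for distinct indices, $X_j-X_i$ is nonconstant, and $X_j-X_i$ and $X_l-X_i$ are linearly independent.*

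*Proof.* Take all densities with respect to $P_*$. Then $p_i=e^b\prod_jp_j^{\alpha_j}$, so $e^{-b}=\int\prod_jp_j^{\alpha_j}\,dP_*$. A point mass would force $b=0$ and two equal laws. Otherwise Hölder's inequality is strict, and $b>0$.

A linear dependence of the two differences is a relation among $X_i,X_j,X_l$ with coefficients summing to zero. It expresses one of them as a convex combination of the others with $b=0$, which is excluded. □

**Lemma 9** (Pair exponent). *For $j\ge1$, $\mathbb EV_j\le r_j^{s_j}e^{-kc_j}$ and $\mathbb EV_j=e^{-kc_j+o(k)}$.*

*Proof.* The upper bound follows from $L(t)\le e^{s_jt}$. For the lower bound, use $L(t)\ge\frac12e^{\min(t,0)}$ and apply (5) to $X_j$ on short intervals:
$$\liminf_k k^{-1}\log\mathbb EV_j\ge-\inf_y\{\Lambda^*(y)+\max(0,-y)\}.$$
The function $\max(0,-y)$ is finite and continuous. Its conjugate is zero on $[-1,0]$ and infinite elsewhere. Since $\Lambda^{**}=\log\phi_j$, Fenchel duality evaluates the infimum as $\max_{s\in[0,1]}\{-\log\phi_j(s)\}=c_j$. □

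**Lemma 10** (Shift invariance). *Let $\Sigma_k=z+Y_1+\dots+Y_k$, with $Y_t$ i.i.d. in $\mathbb R^n$. Let $\mathbb G$ be the closed group generated by differences of support points of $Y_1$. Let $u>0$ be bounded and $C^1$, with $|\nabla u|\le Cu$. Suppose $U_k:=\mathbb Eu(\Sigma_k)=e^{o(k)}$ along some sequence of $k$. Along that sequence,*
$$\mathbb Eg(\Sigma_k+h)=\mathbb Eg(\Sigma_k)+o(U_k)$$
*for every $h\in\mathbb G$ and every $C^1$ function $g$ with $|g|+|\nabla g|=O(u)$.*

*Proof.* We have $u(x+h)\le e^{C|h|}u(x)$, so the class of admissible $g$ is translation invariant.

Let $B$ be a ball with $p=\Pr(Y_1\in B)>0$, and let $N$ count the $t\le k$ with $Y_t\in B$. The ratio $N/(kp)$ is bounded. For each $\epsilon>0$, it differs from $1$ by more than $\epsilon$ with exponentially small probability, which is $o(U_k)$. By exchangeability, every measurable $F=O(u)$ therefore satisfies
$$\mathbb E[F(\Sigma_k)\mid Y_k\in B]=\mathbb E\Big[F(\Sigma_k)\frac N{kp}\Big]=\mathbb EF(\Sigma_k)+o(U_k).\tag{6}$$

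Take support points $y,y'$, put $h=y-y'$, and let $B,B'$ be the balls of radius $\epsilon\le1$ around them. Using the same first $k-1$ increments under both conditionings gives
$$\big|\mathbb E[g(\Sigma_k+h)\mid Y_k\in B']-\mathbb E[g(\Sigma_k)\mid Y_k\in B]\big|\le C'\epsilon\,\mathbb E[u(\Sigma_k)\mid Y_k\in B].$$
Apply (6) to all three terms, divide by $U_k$, and let $k\to\infty$ and then $\epsilon\to0$. This proves the claim for $h=y-y'$.

The shifts for which the claim holds for all $g$ form a group, by translation invariance. This group is closed because $|g(x+h')-g(x+h)|\le C_h|h'-h|\,u(x)$ for $|h'-h|\le1$. □

## B Proof of Proposition 4

Write $s=s_j$, $T=T_{k,j}$ and $u(t)=L(t)e^{-st}\le1$. Let $\tilde{\mathbb E}$ denote expectation when each increment has its law tilted by $e^{sX_j}/\phi_j(s)$. Then
$$\mathbb E[V_j\psi(V_j)]=r_j^se^{-kc_j}\,\tilde{\mathbb E}[u(T)\psi(L(T))].\tag{7}$$
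Lemma 9 gives $\tilde{\mathbb E}u(T)=e^{o(k)}$, so Lemma 10 applies. Tilting preserves the support, and $X_j$ is nonconstant. Hence $\mathbb G=\mathbb R$ in the nonlattice case and $\mathbb G=\eta\mathbb Z$ otherwise.

Let $\beta_k$ be the tilted law of $T$, reweighted by $u$ and normalized. Let $\beta$ be a subsequential weak limit on $[-\infty,\infty]$. The ratio $u(t+h)/u(t)$ extends continuously, with value $e^{(1-s)h}$ at $-\infty$ and $e^{-sh}$ at $+\infty$. For polynomial $\psi$, Lemma 10 with $g=u\cdot(\psi\circ L)$ gives
$$\int\frac{u(t+h)}{u(t)}\psi(L(t+h))\,\beta(dt)=\int\psi(L(t))\,\beta(dt),\qquad h\in\mathbb G.$$
Polynomials determine finite measures on $[0,1]$, so this holds for all bounded Borel $\psi$. It has three consequences:

- $\beta\{+\infty\}=0$ unless $s=0$;
- $\beta\{-\infty\}=0$ unless $s=1$;
- $\lambda=\beta/u$ is a $\mathbb G$-invariant Radon measure on $\mathbb R$, with $\int u\,d\lambda\le1$.

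If $s\in\{0,1\}$, then $u$ tends to $1$ at one end of the line. A nonzero periodic measure would give it infinite integral, so $\lambda=0$. Thus $\beta=\delta_{+\infty}$ when $s=0$, and $\beta=\delta_{-\infty}$ when $s=1$.

If $0<s<1$ and $\mathbb G=\mathbb R$, then $\lambda$ is a multiple of Lebesgue measure. The substitution $w=L(t)$ turns $u(t)\,dt$ into $w^{-s}(1-w)^{s-1}dw$, which gives the stated Beta law.

In the periodic case, pass to a further subsequence on which the offset of $\mathbb L_{j,k}$ converges modulo $\eta$. Then $\lambda$ is invariant and supported on the limiting lattice, so it is a multiple of counting measure. The quotient of sums in the proposition is continuous in the offset.

Every subsequence thus has a further subsequence on which the assertion holds, which proves the proposition. □

## C Proofs of Theorem 2 and Corollary 3

**Part (i).** We start from the decomposition used by Liu et al. With $b=\sum_{j\ge1}W_j(f_j-f_0)$,
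$$\mathrm{MG}_k=\mathbb E[2\langle f_0-f_*,b\rangle+\|b\|^2],\qquad\|b\|^2\le\sum_{j\ge1}W_j\Delta_{0j}.$$
Now $W_j\le V_j$ and Lemma 9 give (2). The same lemma gives the exponent of $m_k$, since
$$\max_{j\ge1}V_j\le1-W_0\le\sum_{j\ge1}V_j.$$
In particular $\mathbb EV_j\le m_k$ for all $j\ge1$, and $\mathbb EV_j=o(m_k)$ for $j\notin J$.

**Equations (3) and (4) when $c>0$.** For distinct $j,l\ge1$,
$$\mathbb E[V_jV_l]\le\mathbb E\sqrt{V_jV_l}\le C\big(\mathbb Ee^{(s_jX_j+s_lX_l)/2}\big)^k.$$
By Cauchy–Schwarz, the base is at most $e^{-(c_j+c_l)/2}\le e^{-c}$. Equality throughout would make $e^{s_jX_j}$ and $e^{s_lX_l}$ proportional with equal means. Then $s_jX_j=s_lX_l$ with $s_j,s_l>0$, contrary to Lemma 8. Hence $\mathbb E[V_jV_l]=O(e^{-k(c+\delta)})$.

Use the identities $W_j=V_j(W_0+W_j)$ and $W_0W_j=V_j(1-V_j)(W_0+W_j)^2$, together with $1-W_0-W_j\le\sum_{l\ne0,j}V_l$. They give
$$\mathbb E|W_j-V_j|+\mathbb E|W_0W_j-V_j(1-V_j)|=O(e^{-k(c+\delta)}).\tag{8}$$
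Also $W_jW_l\le V_jV_l$. Substitution in (1) proves (4), because
$$\mathrm{MG}_k^{(j)}=(\ell_j-\ell_0)\mathbb EV_j-\Delta_{0j}\mathbb E[V_j(1-V_j)].$$
Proposition 4 with $\psi(w)=1-w$ gives $\mathbb E[V_j(1-V_j)]=(\tau_{j,k}+o(1))\mathbb EV_j$. This proves (3).

**Equation (3) when $c=0$.** Here $s_j=0$ on $J$. By (1), it suffices to show
$$\mathbb E[W_jW_l]=o(m_k)\quad\text{for all }j\ne l.\tag{9}$$
First, $\mathbb E[W_0W_j]\le\mathbb E[V_j(1-V_j)]=o(m_k)$. This follows from Proposition 4 if $j\in J$, and from part (i) otherwise.

For $1\le j<l$, regard $V_i(z)=L(z_i-z_0)$ as a function on $\mathbb R^M$ and set
$$u=\sum_{i\ge1}V_i,\qquad g(z)=(V_j(z)+V_l(z))\,L'(z_j-z_l).$$
Then $\mathbb Eu(T_k)\asymp m_k=e^{o(k)}$, and $W_jW_l=(W_j+W_l)^2L'(z_j-z_l)\le g$.

By Lemma 8, the group $\mathbb G$ of $X$ contains some $h$ with $h_j\ne h_l$. Each $V_i(z+nh)$ is monotone in $n$, and $\sum_nL'(t+n(h_j-h_l))$ is bounded in $t$. Therefore
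$$\sum_{n=0}^Ng(z+nh)\le C_h\{u(z)+u(z+Nh)\},$$
with $C_h$ independent of $N$. Lemma 10 yields $\limsup_k\mathbb Eg(T_k)/\mathbb Eu(T_k)\le2C_h/(N+1)$. Letting $N\to\infty$ proves (9).

**Exactness in part (iii).** Fix $j\in J$ with $\kappa_j\ne0$, and put $q=(\ell_j-\ell_0)L-\Delta_{0j}L'$. At $r_j=e^\theta$ we have $\mathrm{MG}_k^{(j)}=\mathbb Eq(S_{k,j}+\theta)$. The ratio $q(t+\theta)/L(t)$ extends to a continuous function of $L(t)\in[0,1]$. Proposition 4 at $r_j=1$ shows that, along one subsequence and for every $\theta$,
$$\frac{\mathbb Eq(S_{k,j}+\theta)}{\mathbb EL(S_{k,j})}\longrightarrow A(\theta).$$

For nonperiodic $j$, $A(\theta)=\kappa_je^{s_j\theta}$. For periodic $j$, $A(\theta)$ is a positive multiple of $e^{s_j\theta}\sum_{t\in\mathbb L+\theta}q(t)e^{-s_jt}$, where $\mathbb L$ is the limiting lattice. This sum is real analytic and periodic in $\theta$, and its mean is a positive multiple of $\kappa_j$. In both cases $A$ is analytic and unbounded, so its level sets are countable.

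Let $E$ be the Borel set of log-odds vectors with $\limsup k^{-1}\log|\mathrm{MG}_k|<-c$. Suppose two points of $E$ differ only in coordinate $j$, with values $\theta$ and $\theta'$. Subtract their expansions (4) and divide by $\mathbb EL(S_{k,j})=e^{-kc+o(k)}$. This gives $A(\theta)=A(\theta')$. By Fubini's theorem $E$ is null. Off $E$, the bound (2) makes the limsup equal to $-c$. □

**Proof of Corollary 3.** The function $K(\lambda)=-\log\phi_j(\lambda)$ is concave, with $K(0)=0$. It is at most $\min(\lambda\Gamma_j,c_j)$ on $[0,1]$ and at most $\lambda c_j$ on $[1,\infty)$. Hence $c_j\le\Gamma_j$ and $I_j(c_j)\le c_j-c_j^2/\Gamma_j<c_j$. Since $I_j$ is nonincreasing, $\min\{u,I_j(u)\}<c_j$ for every $u$. Taking $\lambda=s_j$ gives $I_j(c_j/2)\ge c_j/2$. □

## D Proof of Theorem 5

Theorem 2(i) gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. The remaining implication needs one more lemma.

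**Lemma 11** (Boundary crossing). *Let $A$ be an index set containing $0$, and put $W_A=\sum_{j\in A}W_j$. If $\mathbb E[W_A(1-W_A)]$ is exponentially small, so is $\mathbb E[1-W_A]$.*

*Proof.* Suppose $\mathbb EW_i$ is not exponentially small for some $i\notin A$, and fix $\epsilon>0$. The set $O=\{y:y_i>\max_jy_j-\epsilon\}$ is open and convex. When $S_k/k\notin O$, we have $W_i\le Ce^{-\epsilon k}$. By (5), some $y\in O$ therefore has $\Lambda^*(y)<\epsilon$.

The mean $\bar y=\mathbb EX$ has $\Lambda^*(\bar y)=0$, and its coordinate $0$ is maximal. By continuity and convexity, the segment from $\bar y$ to $y$ contains a point $y'$ with
$$\big|\max_Ay'_j-\max_{A^c}y'_j\big|<\epsilon,\qquad\Lambda^*(y')<\epsilon.$$
If $\|S_k/k-y'\|_\infty<\epsilon$, then $W_A(1-W_A)\ge C^{-1}e^{-3\epsilon k}$. So (5) gives $\liminf k^{-1}\log\mathbb E[W_A(1-W_A)]\ge-4\epsilon$. As $\epsilon$ is arbitrary, this expectation is not exponentially small. □

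Assume $c=0$. Write $R_k(z)$ for the risk at log-weights $z\in\mathbb R^M$. Let $E$ be the Borel set of $z$ at which it converges exponentially fast. We show that $E$ is null.

Every partial derivative of $W_i(z)$ is $O(\sum_{j<l}W_jW_l)$, and bounded shifts change each $W_j$ by a bounded factor. By (9), $R_k(z)-R_k(z')\to0$ for all $z,z'$. Thus the limit is the same at all points of $E$.

Define on the simplex
$$u(w)=\sum_{j<l}(\ell_j-\ell_l)^2w_jw_l,\qquad U_k=\mathbb Eu(W).$$
Whether $U_k$ is exponentially small does not depend on $z$.

**Case 1: $U_k$ is exponentially small.** Lemma 11 with $A=\{j:\ell_j=\ell_0\}$ shows that $\sum_j\ell_j\mathbb EW_j-\ell_0$ is exponentially small. By (1) and (9), $R_k\to\ell_0$. If $z\in E$, then (1) and $\Delta_{0j}>0$ make $\mathbb E[W_0(1-W_0)]$ exponentially small. By Lemma 11 so is $m_k$, which contradicts $m_k=e^{o(k)}$. Hence $E$ is empty.

**Case 2: $U_k=e^{o(k)}$ along a subsequence.** Fix $z\in E$. Let $\beta_k$ be the law of $W$ reweighted by $u/U_k$, and pass to a further subsequence with weak limit $\beta$. Let $\mathbb G$ be the group of $X$ and $H$ its linear span. The group acts on the simplex by $(h\cdot w)_j\propto e^{h_j}w_j$ and preserves each open face. Lemma 10 applies to $u\circ W$.

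Let $F$ be an index set whose open face has positive $\beta$-mass. Steps 1–3 show that $F$ is a pair of indices with different risks.

*Step 1: whenever $F\setminus\{i\}\ne\emptyset$, some $h^i\in\mathbb G$ has $h^i_i>\max_{j\in F\setminus\{i\}}h^i_j$.*

The group $\mathbb G$ contains a basis of $H$, so it meets every nonempty open cone in $H$. If the claim fails, no vector of $H$ satisfies these inequalities. Gordan's alternative then gives a probability vector $\alpha$ on $F\setminus\{i\}$ with $h_i=\sum_j\alpha_jh_j$ throughout $H$.

So $X_i-\sum_j\alpha_jX_j$ is a constant $b$, and $b>0$ by Lemma 8. It follows that $\prod_jW_j^{\alpha_j}\le Ce^{-kb}$ almost surely. Hence $\prod_jw_j^{\alpha_j}=0$ for $\beta$-almost every $w$, contrary to the choice of $F$.

*Step 2: $\ell$ is not constant on $F$.*

Suppose it is, and let $I$ be the set of indices with a different value of $\ell$. This set is nonempty because $u\not\equiv0$. We have $u(w)\le C\sum_{i\in I}w_i$.

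Replace each $h^i$, $i\in I$, by a multiple with $h^i_i-\max_Fh^i_j\ge N$. On an open neighborhood $O_N$ of the face,
$$(h^i\cdot w)_i\ge\tfrac12e^Nw_i,\qquad\sum_{j\in F}(h^i\cdot w)_j\ge\tfrac12.$$
Thus $\sum_{i\in I}u(h^i\cdot w)\ge C^{-1}e^Nu(w)$ on $O_N$, with $C$ independent of $N$. Lemma 10 gives $\mathbb Eu(h^i\cdot W)/U_k\to1$. By the portmanteau theorem, $|I|\ge C^{-1}e^N\beta(O_N)$. This is impossible for large $N$.

Consequently $\beta\{u>0\}=1$. The ratios $u(h\cdot w)/u(w)$ are bounded and continuous on this set. Applying Lemma 10 to $u$ times a polynomial, as in Appendix B, shows that $\lambda=\beta/u$ is $\mathbb G$-invariant.

*Step 3: $|F|=2$.*

Suppose $|F|\ge3$. Identify the open face with $\mathbb R^F/\mathbb R\mathbf 1$ by taking logarithms, and let $H_F$ be the image of $H$. By Step 1, each index of $F$ is the strictly largest coordinate of some vector in $H_F$. A line has only two directions, so $\dim H_F\ge2$.

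Fix a point $x$ of the face, and $i,i'\in F$ with $\ell_i\ne\ell_{i'}$. Every sufficiently large sphere about $x$ in $x+H_F$ contains a point where $i$ is maximal and a point where $i'$ is maximal. The sphere is connected, so it also contains a point where two indices with different $\ell$ are both maximal. At such a point, $u$ exceeds a fixed positive constant.

Choose a full-rank lattice $\mathbb L$ of $H_F$ inside the image of $\mathbb G$. Since $\log u$ is Lipschitz in these coordinates, $\sum_{h\in\mathbb L}u(x+h)=\infty$ for every $x$. Let $Q$ be a Borel fundamental domain for the action of $\mathbb L$ on the face. By invariance, the $\beta$-mass of the face is
$$\int_Q\sum_{h\in\mathbb L}u(x+h)\,\lambda(dx)\in\{0,\infty\},$$
a contradiction.

*Step 4: perturbing the weights.*

We now know that $\beta$ is carried by open edges $\{j,l\}$ with $\delta_{jl}:=\ell_l-\ell_j\ne0$. In the coordinate $t=\log(w_l/w_j)$, the restriction $\lambda_{jl}$ of $\lambda$ is a Radon measure. It is periodic, because some $h\in\mathbb G$ has $h_j\ne h_l$. At least one $\lambda_{jl}$ is nonzero. On this edge the squared prediction error is $\ell_j+\delta_{jl}L(t)-\Delta_{jl}L'(t)$.

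Replace $z$ by $z+\theta\ell$, where $\ell=(\ell_j)_j$. Then $\partial_\theta W_j=W_j\sum_i(\ell_j-\ell_i)W_i=O(u(W))$. For fixed $\theta$, the change in squared error divided by $u$ is therefore bounded and continuous on $\{u>0\}$. Weak convergence gives $\{R_k(z+\theta\ell)-R_k(z)\}/U_k\to\Xi(\theta)$, where
$$\Xi(\theta)=\sum_{j<l}\int\Big(\delta_{jl}\big[L(t+\theta\delta_{jl})-L(t)\big]-\Delta_{jl}\big[L'(t+\theta\delta_{jl})-L'(t)\big]\Big)\lambda_{jl}(dt).$$

The integrands decay exponentially in $t$, locally uniformly for $\theta$ in a complex strip. So $\Xi$ is real analytic.

If $\lambda_{jl}\ne0$, the function $a\mapsto\int L'(t+a)\lambda_{jl}(dt)$ is continuous, positive and periodic. The terms containing $\Delta_{jl}$ are therefore bounded in $\theta$. The derivative of the other terms is $\sum\delta_{jl}^2\int L'(t+\theta\delta_{jl})\lambda_{jl}(dt)$, which is bounded away from zero. Thus $\Xi(\theta)\to\infty$ as $\theta\to\infty$, and $\Xi$ has at most countably many zeros.

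If $z+\theta\ell\in E$, then $R_k(z+\theta\ell)-R_k(z)$ is exponentially small, so $\Xi(\theta)=0$. Every line parallel to $\ell$ therefore meets $E$ in a countable set, and $E$ is null by Fubini's theorem. Since $E$ is invariant under adding constants, the corresponding set of weights is null in the simplex. □

## E Proofs of Proposition 6 and Corollary 7

We need the following variant of Stone's local limit theorem, and include its standard Fourier proof.

**Lemma 12.** *Let $S_k$ be a sum of i.i.d. copies of a centered, square-integrable vector $Y$. Suppose $a\cdot Y$ is nonlattice with variance $v$. Let $G$ be centered Gaussian with the covariance of $Y$. For every Schwartz function $g\ge0$ and bounded continuous $\chi$,*
$$\sqrt{2\pi vk}\;\mathbb E[g(a\cdot S_k)\chi(S_k/\sqrt k)]\longrightarrow\Big(\int g\Big)\,\mathbb E[\chi(G)\mid a\cdot G=0].$$

*Proof.* By Lévy's continuity theorem it suffices to take $\chi(y)=e^{i\xi\cdot y}$. Let $\varphi$ be the characteristic function of $Y$. First take any $g$ with $\hat g\in C_c^\infty$. Fourier inversion gives
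$$\sqrt k\,\mathbb E[g(a\cdot S_k)\chi(S_k/\sqrt k)]=\frac1{2\pi}\int\hat g(t/\sqrt k)\,\varphi\big((ta+\xi)/\sqrt k\big)^k\,dt.$$
For $|t|\le\epsilon\sqrt k$ and large $k$, the integrand is dominated by $C\exp\{-\frac14\operatorname{Var}((ta+\xi)\cdot Y)\}$. On the rest of its support, $|\varphi|$ is bounded away from $1$ for large $k$, by the nonlattice hypothesis. The limit is therefore
$$\frac{\hat g(0)}{2\pi}\int\mathbb Ee^{i(ta+\xi)\cdot G}dt=\frac{\hat g(0)}{\sqrt{2\pi v}}\,\mathbb E[e^{i\xi\cdot G}\mid a\cdot G=0].$$
Such $g$ are dense in Schwartz space. The bound $\sup_x\Pr(a\cdot S_k\in[x,x+1])\le C/\sqrt k$, valid for every nondegenerate i.i.d. sum (Rogozin, 1961), extends the limit to all Schwartz $g$. □

**Proposition 6(a).** By (7) and (8), $m_{j,k}\sim r_j^{s_j}e^{-kc}\,\tilde{\mathbb E}u(T_{k,j})$, where $u(t)=L(t)e^{-s_jt}$.

If $s_j<1$, the tilted increments have mean zero and variance $v_j$. Lemma 12 applies to a translate of $u$, and $\int u=\pi/\sin(\pi s_j)$.

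If $s_j=1$, then $u=1-L$ and the tilted mean is $\phi_j'(1)/\phi_j(1)\le0$. The central limit theorem gives the limit $1/2$ when this mean is zero. The law of large numbers gives $1$ when it is negative.

**Proposition 6(b).** For $i\notin\mathcal T$, Chebyshev's inequality gives $\mathbb EW_i\le\mathbb EV_i=O(1/k)$. Deleting these tasks changes the risk by $O(1/k)$, so we may assume that all tasks are tied. The central limit theorem then gives $\mathbb EW_j\to\Pr(G_j=\max G)$.

Next apply Lemma 12 to
$$W_jW_l=L'(T_{k,j}-T_{k,l})\,(W_j+W_l)^2.$$
View the last factor as a function of $y=S_k/\sqrt k$. It converges to the indicator of $\{\max(y_j,y_l)>\max_{i\ne j,l}y_i\}$, locally uniformly away from the set where the two maxima agree. By the linear independence in Lemma 8, that set is null for $G$ conditioned on $G_j=G_l$. Hence
$$\sqrt{2\pi k\operatorname{Var}(X_j-X_l)}\;\mathbb E[W_jW_l]\to\Pr(G_j=\max G\mid G_j=G_l),$$
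and (1) gives both limits.

For positivity, the cones $\{y_j=\max y\}$ cover the linear support of $G$, so one of them has nonempty relative interior. It is a polyhedral cone and is not the whole support. It therefore has a facet in some hyperplane $\{y_j=y_l\}$, and the corresponding conditional probability is positive. □

**Corollary 7.** Assumption 1 holds. Put $a=f_0-f_*$ and $d=f_j-f_0$, and let $\xi$ be the noise. Then
$$X_j=d\cdot(\xi-a-d/2)/\sigma^2,\qquad\ell_j-\ell_0=2\sigma^2\Gamma_j.$$
Given the covariate, each difference $X_j-X_l$ is Gaussian, and it is nondegenerate with positive probability. So it is nonlattice.

For (a), if $s_j=0$ then $\kappa_j=2\sigma^2\Gamma_j>0$. If $s_j>0$, integrate over $\xi$ and apply Jensen's inequality in the covariate:
$$e^{-c_j}=\phi_j(s_j)\ge\exp\Big(-s_j\Gamma_j+\frac{s_j^2\Delta_{0j}}{2\sigma^2}\Big)=\exp\Big(-\frac{s_j\kappa_j}{2\sigma^2}\Big).$$
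Thus $\kappa_j\ge2\sigma^2c_j/s_j>0$, and (3) applies.

For (b), the $L^4$ condition makes $X$ square integrable, and tied tasks have equal risks. Proposition 6(b) applies.

For (c), the location model has $X_j\sim\mathcal N(-\Gamma_j,b_j)$. In the linear model, split $a$ into its projection on $d$ and an orthogonal remainder. Joint Gaussianity makes the two parts independent, so
$$X_j=-\Gamma_jN_1^2+\sqrt{b_j}\,N_1N_2$$
with $N_1,N_2$ independent standard normals. Integrating over $N_2$ and then $N_1$ gives the stated $\phi_j$. In both models the minimizer on $[0,1]$ is $\min\{1,\Gamma_j/b_j\}$, and $\phi_j$ is finite near it. □
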